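# OPTIMAL RATES FOR THE PENALTY APPROXIMATION OF HAMILTON-JACOBI EQUATIONS WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The state-constrained solution $u$ of $u+H(x,\nabla u)=0$ in a smooth bounded open set $\Omega\subset R^N$ can be approximated by solving the equation in $R^N$ with the penalty $\mathrm{dist}(x,\Omega)/\varepsilon$. Capuzzo-Dolcetta and Lions bounded the error on $\overline\Omega$ by $C\sqrt\varepsilon$, assuming mainly that $H$ grows at most linearly and that $u$ is Lipschitz stable under enlargement of $\Omega$. We show that their hypotheses give $o(\sqrt\varepsilon)$ and, for $N\ge3$, no better rate, even for control problems with an inward pointing field.

If instead $H$ satisfies the usual Lipschitz conditions and $u$ is Lipschitz, the error is $O(\varepsilon)$. It is $O(\varepsilon^2)$ if $H$ is also convex in the gradient. Both orders are attained for every $N\ge2$. We also find the corresponding exponents for Hölder solutions and for all powers of the distance.

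## I. INTRODUCTION

Let $\Omega$ be a smooth bounded open subset of $R^N$. A *constrained solution* in $\Omega$ of

$$u+H(x,\nabla u)=0 \tag{1}$$

is a function $u\in C(\overline\Omega)$ which is a viscosity subsolution in $\Omega$ and a viscosity supersolution on $\overline\Omega$. This notion, due to H. M. Soner [11], describes control problems and differential games in which the minimizer must keep the state in $\overline\Omega$. Its general theory was developed by I. Capuzzo-Dolcetta and P.-L. Lions [3].

A basic way to construct and compute $u$ is to replace the constraint by a cost. Put $d(x)=\mathrm{dist}(x,\overline\Omega)$ and $P=\min(d,1)^m$, with $m>0$, and solve

$$u_\varepsilon+H(x,\nabla u_\varepsilon)=P(x)/\varepsilon\quad\text{in }R^N. \tag{2}$$

Our subject is the size of

$$E(\varepsilon)=\max_{\overline\Omega}|u-u_\varepsilon|.$$

Proposition VII.1 of [3] gives $E(\varepsilon)\le C\sqrt\varepsilon$ under hypotheses (H1), (H2) below. Its proof uses linear growth of the penalty, so it corresponds to $m=1$. We know of no later improvement at this level of generality, and of no matching lower bound. The approximation is used with $m=1,2$ in the recent numerical work [9], and the dependence of $u$ on the domain is studied in [10].

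More is known under additional structure. P. Cannarsa, R. Capuani and P. Cardaliaguet [2] prove that the distance penalty is exact for finite horizon problems with a smooth, uniformly convex Lagrangian. M. V. Dolgopolik [6] obtains exactness for the supremum norm of the constraint violation under qualification conditions, and for integral norms under further hypotheses, such as integrability of the multipliers. For control of partial differential equations with a quadratic penalty, M. Hintermüller, A. Schiela and W. Wollner [7] derive rates from the smoothness of the state.

In §II we prove that (H1), (H2) imply $E(\varepsilon)=o(\varepsilon^{1/(m+1)})$. We also prove that $E(\varepsilon)=O(\varepsilon^{\theta/(m+1-\theta)})$ when $H$ satisfies the Lipschitz condition (H3) and $u\in C^{0,\theta}(\overline\Omega)$.

In §III we show that convexity of $H$ improves the last exponent to $\theta/(m+\frac12-\theta)$ when $m>\theta-\frac12$, and makes the penalty exact otherwise. An interpolation in the spirit of [7] would suggest this exponent for trajectories with bounded acceleration. Our trajectories are only Lipschitz, and the gain comes instead from replacing their excursions by chords.

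§IV gives examples which attain both exponents for all $N\ge2$. They show that the exactness found in [2] does not extend to Lipschitz, convex, coercive Hamiltonians.

§V contains the main construction. For $N\ge3$ and any prescribed rate $o(\varepsilon^{1/(m+1)})$, we build a control problem satisfying (H1), (H2) whose error exceeds that rate along a sequence. Its dynamics are Lipschitz and its running cost is uniformly continuous.

Thus for $m=1$ the optimal exponent is $\frac12$ under the hypotheses of [3] ($N\ge3$), it is $1$ when $H$ and $u$ are Lipschitz, and it is $2$ when $H$ is moreover convex ($N\ge2$). For $m=2$ the three exponents are $\frac13$, $\frac12$ and $\frac23$.

## II. ESTIMATES FOR GENERAL HAMILTONIANS

We write $\Omega^\delta=\{d<\delta\}$, $n$ for the outward unit normal, and $D^\pm$ for super- and subdifferentials. The following assumptions will be used in various combinations.

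**(H1)** $H\in BUC(R^N\times B_R)$ for all $R$, and for some modulus $\omega$ and some $L>0$,
$$|H(x,p)-H(y,p)|\le\omega(|x-y|(1+|p|)),\qquad H(x,p)\le L(1+|p|).$$

**(H2)** For small $\delta>0$ there are constrained solutions $u^\delta$ in $\Omega^\delta$ with a common modulus of continuity. Moreover $|u^\delta-u|\le C\delta$ on $\overline\Omega$, where $u$ is the largest subsolution of (1) in $\Omega$ belonging to $C(\overline\Omega)$.

**(H3)** For some $L>0$, $|H(x,0)|\le L$ and
$$|H(x,p)-H(y,p)|\le L|x-y|(1+|p|),\qquad |H(x,p)-H(x,q)|\le L|p-q|.$$

**(H4)** For some $\nu>0$, $H(x,sn(x))\ge\nu s-C$ for all $x\in\partial\Omega$, $s\ge0$.

Assumptions (H1), (H2) are conditions (67)–(71) of [3], and (H3) implies (H1). For control problems, (H4) is Soner's inward pointing condition. No upper bound below needs (H4), but all our examples satisfy it.

We shall use four known facts.

(a) Under (H1), (2) has a unique solution in $BUC(R^N)$. If $w,v\in C(\overline O)$ are a sub- and a supersolution of (1) in a bounded open set $O$, then $\max_{\overline O}(w-v)^+=\max_{\partial O}(w-v)^+$. Under (H3), every bounded upper semicontinuous subsolution of (2) lies below $u_\varepsilon$. See [4, 5, 8].

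(b) Assume (H1), let $H$ be Lipschitz in $p$ uniformly in $x$, and let $O$ be smooth and bounded. Then any subsolution in $O$ belonging to $C(\overline O)$ lies below any constrained solution in $O$ [3, Theorem III.1].

(c) Let $b_1,\dots,b_l$ be bounded Lipschitz fields, one of which points strictly inward on the boundary of a smooth bounded open set $O$, and let $f\in BUC(R^N)$. Minimize $\int_0^\infty e^{-t}f(\xi(t))\,dt$ over trajectories which switch measurably among the $b_i$ and remain in $\overline O$. The value function is a constrained solution in $O$ for $H=\max_i(-b_i\cdot p)-f$. In particular it is continuous on $\overline O$. See [11] and [3, Theorem X.2].

(d) Let $w$ be a continuous subsolution of $\lambda w-b\cdot\nabla w\le k$ in an open set, with $\lambda\ge0$, $b$ Lipschitz and $k$ continuous. Along any trajectory $\xi$ of $b$ in that set [1],
$$w(\xi(0))\le e^{-\lambda T}w(\xi(T))+\int_0^Te^{-\lambda t}k(\xi(t))\,dt .$$

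Since $P=0$ in $\Omega$, we have $u_\varepsilon\le u$ on $\overline\Omega$ in all the situations below, by (H2) or by (b).

**Theorem II.1.** *Assume (H1), (H2). Then $E(\varepsilon)=o(\varepsilon^{1/(m+1)})$ as $\varepsilon\to0$.*

**Theorem II.2.** *Assume (H3), and let $u\in C^{0,\theta}(\overline\Omega)$, $0<\theta\le1$, be a constrained solution. Then $E(\varepsilon)\le C\varepsilon^{\theta/(m+1-\theta)}$ for small $\varepsilon$.*

In [3] the penalty is made to dominate the size of $u^\delta$. The first lemma shows that it need only dominate the oscillation at scale $\delta$.

**Lemma II.1.** *Assume (H1) and let $0<\delta\le1$. Let $w\in C(\overline{\Omega^\delta})$ be a subsolution of (1) in $\Omega^\delta$, with $w\le M$ and with a concave modulus of continuity $\mu$. If*

$$\varepsilon\,\big(M+2L+2L\mu(\delta)/\delta\big)\le(\delta/2)^m, \tag{3}$$

*then $w\le u_\varepsilon$ in $\Omega^\delta$.*

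*Proof.* Otherwise, by (a), $w-u_\varepsilon$ attains a positive maximum over $\overline{\Omega^\delta}$ at a point $x$ with $d(x)=\delta$. Put $K=1+2\mu(\delta)/\delta$. By concavity, $Kr\ge\mu(r)+\delta/2$ for $r\ge\delta/2$.

Fix $0<\kappa<\delta/(2K)$ and let $y$ minimize $u_\varepsilon(y)+K(\kappa^2+|y-x|^2)^{1/2}$ over $R^N$. Then
$$u_\varepsilon(y)\le u_\varepsilon(x)<M,\qquad u_\varepsilon(y)+K|y-x|\le u_\varepsilon(x)+K\kappa .$$
The supersolution inequality at $y$ gives $P(y)\le\varepsilon(M+L(1+K))$. By (3), $d(y)\le\delta/2$, so $|y-x|\ge\delta/2$. Consequently
$$(w-u_\varepsilon)(y)\ge(w-u_\varepsilon)(x)+\delta/2-K\kappa,$$
contrary to the choice of $x$. $\square$

*Proof of Theorem II.1.* The $u^\delta$ are uniformly bounded, and their modulus $\mu$ may be taken concave. Fix $a>0$ and let $\delta=a\varepsilon^{1/(m+1)}$. Condition (3) follows from $C(\delta+\mu(\delta))\le a^{m+1}$, which holds for small $\varepsilon$. Then $u_\varepsilon\ge u^\delta\ge u-Ca\varepsilon^{1/(m+1)}$ on $\overline\Omega$, and $a$ is arbitrary. $\square$

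The next lemma combines sup-convolution with the deformation of the domain used in [3, §VII].

**Lemma II.2.** *Under the assumptions of Theorem II.2, extend $u$ to a bounded $\theta$-Hölder function on $R^N$. For small $\delta$ there is a function $w_\delta$ on $R^N$ which is a subsolution of (1) in $\Omega^\delta$ and satisfies*
$$|w_\delta-u|\le C\delta^\theta,\qquad \mathrm{Lip}(w_\delta)\le C\delta^{\theta-1}\quad\text{on }R^N.$$
*If $H$ is convex in $p$, one can take $w_\delta\in C^1(R^N)$.*

*Proof.* Let $A$ be the Hölder constant of $u$, let $K=(A+1)\delta^{\theta-1}$, and put $v(x)=\max_y\{u(y)-K|x-y|\}$. The function $v$ is $K$-Lipschitz, maximizers satisfy $|x-y|\le\delta$, and $0\le v-u\le A\delta^\theta$. If $p\in D^+v(x)$, then $|p|\le K$ and $p\in D^+u(y)$. Hence, by (H3),
$$v+H(x,\nabla v)\le C\delta^\theta\quad\text{in }O=\{x\in\Omega:\mathrm{dist}(x,\partial\Omega)>\delta\}.$$

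Let $\tilde n$ be a smooth compactly supported field equal to the gradient of the signed distance near $\partial\Omega$. For small $\delta$, the map $T(x)=x-3\delta\tilde n(x)$ is a diffeomorphism of $R^N$ which sends $\Omega^\delta$ into $O$, and $|T(x)-x|+|\nabla T(x)-I|\le C\delta$. By (H3), composition with $T$ adds an error at most $C\delta(1+K)\le C\delta^\theta$. So $w_\delta=v\circ T-C\delta^\theta$ has the required properties.

If $H$ is convex, mollify $w_{2\delta}$ at scale $\delta$. By Jensen's inequality and (H3), the error in $\Omega^\delta$ is again at most $C\delta^\theta$, and we subtract this constant. $\square$

*Proof of Theorem II.2.* Apply Lemma II.1 to $w_\delta$, with $\mu(r)=C\delta^{\theta-1}r$. Condition (3) holds if $\delta^{m+1-\theta}$ is a large fixed multiple of $\varepsilon$. Then $u_\varepsilon\ge u-C\delta^\theta$ on $\overline\Omega$. $\square$

## III. ESTIMATES FOR CONVEX HAMILTONIANS

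**Theorem III.1.** *Assume (H3), let $H$ be convex in $p$, and let $u\in C^{0,\theta}(\overline\Omega)$, $0<\theta\le1$, be a constrained solution. For small $\varepsilon$ the following hold.*

(i) *If $m>\theta-\frac12$, then $E(\varepsilon)\le C\varepsilon^{\theta/(m+1/2-\theta)}$.*

(ii) *If $m\le\theta-\frac12$, then $u_\varepsilon=u$ on $\overline\Omega$.*

*Remark.* Under (H3), a Lipschitz constrained solution exists whenever $H$ is coercive [3, §IV]. So for convex coercive Hamiltonians satisfying (H3), the square root of the distance is an exact penalty. For control problems with Lipschitz data and an inward pointing condition, the value function is Hölder continuous [3, Theorem X.2], and the theorem again applies.

We first bound $u_\varepsilon$ from below by a value function. Fix $0<\kappa<1$. Call $(\xi,c)$ *admissible* if $\xi:[0,\infty)\to R^N$ is Lipschitz, $c$ is bounded and measurable, and for almost every $t$

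$$-\dot\xi(t)\cdot p-c(t)\le H(\xi(t),p)+\kappa(1+|p|)\quad\text{for all }p. \tag{4}$$

This forces $|\dot\xi|\le L+1$ and $c\ge-L-1$. We claim that

$$u_\varepsilon(x)\ge V(x):=\inf\Big\{\int_0^\infty e^{-t}\big(c+P(\xi)/\varepsilon\big)dt:\ (\xi,c)\text{ admissible},\ \xi(0)=x\Big\}. \tag{5}$$

Given $(x,p)$, choose $v$ with $-v\in\partial_pH(x,p)$ and put $c=-v\cdot p-H(x,p)$. By convexity and (H3), the constant velocity $v$ and cost $c$ satisfy (4) as long as $|\xi-x|\le\kappa/L$. Using $p=0$ on successive intervals of length $\kappa/L^2$ shows that $V$ is bounded. For general $p$, concatenation gives
$$V(y)\le\int_0^he^{-t}\big(c+P(y+tv)/\varepsilon\big)dt+e^{-h}V(y+hv)$$
for $y$ near $x$ and small $h$. The upper semicontinuous envelope $V^*$ satisfies the same inequality. If $p\in D^+V^*(x)$, we take $y=x$ and let $h\to0$ to get $V^*(x)+H(x,p)\le P(x)/\varepsilon$. Now (a) gives (5).

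As before, $u$ is extended to $R^N$. Constants below do not depend on $\kappa$, $\varepsilon$ or the admissible pair.

**Lemma III.1.** *Let $(\xi,c)$ be admissible, $0\le a\le b\le a+2$ and $\delta\ge\kappa$. Suppose that $P(\xi(a))$, $P(\xi(b))$ and $\int_a^bP(\xi)\,dt$ are all at most $\delta^{m+1/2}$. Then*

$$e^{-a}u(\xi(a))-e^{-b}u(\xi(b))\le\int_a^be^{-t}c\,dt+Ce^{-a}\delta^\theta. \tag{6}$$

*Proof.* Since $u$ is bounded and $c\ge-L-1$, we may assume that $\delta$ is small. The set $G=\{t\in[a,b]:d(\xi(t))>\delta\}$ then contains neither $a$ nor $b$, and $|G|\le\sqrt\delta$.

Let $(\alpha,\beta)$ be a component of $G$, of length $\tau$. The chord from $\xi(\alpha)$ to $\xi(\beta)$ has length at most $(L+1)\sqrt\delta$, and its ends lie on $\{d=\delta\}$. The signed distance is $C^2$ near $\partial\Omega$, so the chord lies in $\Omega^{\Lambda\delta}$ for a fixed $\Lambda>1$. Let $w=w_{\Lambda\delta}\in C^1$ be given by Lemma II.2, and put $g(t)=e^{-t}w(\xi(t))$. Note that $\kappa(1+|\nabla w|)\le C\delta^\theta$.

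For almost every $t\in[a,b]\setminus G$, (4) and the subsolution inequality give

$$-g'(t)\le e^{-t}(c(t)+C\delta^\theta). \tag{7}$$

For a component $(\alpha,\beta)$, the mean value theorem provides a point $z$ of the chord such that, with $q=\nabla w(z)$,
$$w(\xi(\alpha))-w(\xi(\beta))=-\int_\alpha^\beta q\cdot\dot\xi\,dt .$$
We use (4) with this single vector $q$ throughout $(\alpha,\beta)$. There $|\xi(t)-z|\le C\sqrt\delta$, and $|q|\le C\delta^{\theta-1}$. Hence
$$H(\xi(t),q)\le H(z,q)+C\delta^{\theta-1/2}\le-w(z)+C\delta^{\theta-1/2}\le-w(\xi(\alpha))+C\delta^{\theta-1/2},$$
and therefore
$$(1+\tau)w(\xi(\alpha))-w(\xi(\beta))\le\int_\alpha^\beta c\,dt+C\tau\delta^{\theta-1/2}.$$
Multiply by $e^{-\beta}$. Replacing $1+\tau$ by $e^\tau$, and $e^{-\beta}c$ by $e^{-t}c$, costs at most $Ce^{-a}\tau^2$, because $w$ is bounded and $c$ is bounded below. As $\tau\le\delta^{\theta-1/2}$, we obtain

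$$g(\alpha)-g(\beta)\le\int_\alpha^\beta e^{-t}c\,dt+Ce^{-a}\tau\delta^{\theta-1/2}. \tag{8}$$

The function $g$ is Lipschitz, and the lengths $\tau$ add up to at most $\sqrt\delta$. Integrating (7) and summing (8) gives (6) with $w$ in place of $u$. Finally, $|w-u|\le C\delta^\theta$. $\square$

*Proof of Theorem III.1.* Let $(\xi,c)$ be admissible, with $\xi(0)=x\in\overline\Omega$. Put $t_0=0$, and for $k\ge1$ let $t_k$ minimize $P(\xi(t))$ on $[k-1,k]$. Set
$$A_k=\int_{(k-1)^+}^{k+1}P(\xi)\,dt\le2,\qquad\gamma=\frac\theta{m+1/2}.$$
Lemma III.1 applies on $[t_k,t_{k+1}]$ with $\delta=\max(\kappa,A_k^{1/(m+1/2)})$. Summing over $k$,
$$u(x)\le\int_0^\infty e^{-t}c\,dt+C\kappa^\theta+C\sum_{k\ge0}e^{-k}A_k^\gamma .$$
On the other hand, $\sum e^{-k}A_k\le2e\int_0^\infty e^{-t}P(\xi)\,dt$. Using (5) and letting $\kappa\to0$, we find
$$E(\varepsilon)\le2\max_{0\le A\le2}\Big(CA^\gamma-\frac A{2e\varepsilon}\Big).$$
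If $\gamma<1$, the right side is at most $C\varepsilon^{\gamma/(1-\gamma)}$, which is (i). If $\gamma\ge1$, it vanishes for small $\varepsilon$, which is (ii). $\square$

## IV. LOWER BOUNDS FOR LIPSCHITZ HAMILTONIANS

**Theorem IV.1.** *Let $N\ge2$, $0<\theta\le1$, and let $\Omega$ be a unit ball. There is an $H$ satisfying (H3), (H4), with a constrained solution in $C^{0,\theta}(\overline\Omega)$, such that for every $m>0$ there is $c>0$ with*
$$E(\varepsilon)\ge c\,\varepsilon^{\theta/(m+1-\theta)}\quad\text{for all small }\varepsilon.$$
*If $\theta=1$, $H$ can be taken coercive.*

**Theorem IV.2.** *Let $N\ge2$, $0<\theta\le1$, and $\Omega=\{1<|x|<2\}$. There is an $H$, convex in $p$ and satisfying (H3), (H4), with a constrained solution in $C^{0,\theta}(\overline\Omega)$, such that for every $m>(\theta-\frac12)^+$ there is $c>0$ with*
$$E(\varepsilon)\ge c\,\varepsilon^{\theta/(m+1/2-\theta)}\quad\text{for all small }\varepsilon.$$
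*If $\theta=1$, $H$ can be taken coercive.*

We need two elementary observations. First, let $F$ be $C^1$ with $\nabla F(x)\ne0$, and let $\varphi$ be continuous and nondecreasing. Taking $F$ as a local coordinate shows that

$$D^+(-\varphi\circ F)(x)\subset\{-s\nabla F(x):s\ge0\}. \tag{9}$$

Second, if $u$ is $C^1$ up to the boundary near $x\in\partial\Omega$, its subdifferential relative to $\overline\Omega$ is $\{\nabla u(x)+sn(x):s\ge0\}$.

*Proof of Theorem IV.1.* Write $x=(x',x_N)$ and take $\Omega=B(-e_N,1)$. Put
$$\rho=|x'|+x_N,\qquad g=\min(\rho^+,1),\qquad u=-g^\theta,$$
so that $g=\rho^+$ on $\overline\Omega$. Let $\beta$ be a bounded Lipschitz field equal to $x+e_N$ on $\overline\Omega$, and define

$$H(x,p)=8\,\big|\,p_N+|p'|\,\big|+\min\Big\{g^\theta,\ \frac4\theta\,g\,(1+|p|)\Big\}+(\beta\cdot p)^+. \tag{10}$$

The function $g\mapsto\min(g^\theta,Mg)$ is $M$-Lipschitz, so (H3) holds. The last term gives (H4).

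We check that $u$ is a subsolution in $\Omega$. This is clear where $\rho<0$. If $x\in\Omega$ and $\rho(x)\ge0$, then $x'\ne0$, and by (9) any $p\in D^+u(x)$ equals $-s(x'/|x'|,1)$ with $s\ge0$. Thus $p_N+|p'|=0$ and $\beta\cdot p=-s(1+\rho)\le0$, so $H(x,p)\le g^\theta$.

The supersolution inequality is clear where $g=0$, since $H\ge0$. Where $g>0$, it suffices to show that $g^{\theta-1}\le\frac4\theta(1+|p|)$ for $p\in D^-u(x)$. This is immediate if $g\ge\frac14$. It also holds at interior points, where $|p|=\sqrt2\,\theta g^{\theta-1}$. At a boundary point with $g<\frac14$, the tangential part of $\nabla\rho$ has squared length $2-(1+g)^2>\frac14$, so $|p|\ge\theta g^{\theta-1}/2$. Hence $u$ is a constrained solution.

The constant $-1$ is a subsolution of (2), so $u_\varepsilon\ge-1$. Therefore $u_\varepsilon$ is a subsolution of

$$\big|\,\partial_Nw+|\nabla'w|\,\big|\le\eta:=\tfrac18\Big(1+\varepsilon^{-1}\sup_{B(0,3\delta)}P\Big)\quad\text{in }B(0,3\delta). \tag{11}$$

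We use both halves of (11). From $-\partial_Nw-|\nabla'w|\le\eta$, comparison with an affine function of $x_N$ in the cone of dependence $\{|x'|\le x_N+\delta,\ x_N\le\delta\}$ (see [4, §V] or [1, Chapter III]) gives a point $y'$ with $|y'|\le2\delta$ and
$$u_\varepsilon(0,-\delta)\le u_\varepsilon(y',\delta)+2\delta\eta .$$
Choose $z'$ with $|z'|=2\delta$ and $|z'-y'|\le2\delta$. The other half of (11) implies $\partial_Nw+v\cdot\nabla'w\le\eta$ whenever $|v|\le1$. So by (d),
$$u_\varepsilon(y',\delta)\le u_\varepsilon(z',-\delta)+2\delta\eta .$$
For small $\delta$ the point $(z',-\delta)$ lies in $\Omega$, and there $u_\varepsilon\le u=-\delta^\theta$. Since $u(0,-\delta)=0$,

$$E(\varepsilon)\ge\delta^\theta-4\delta\eta\ge\frac12\Big(\delta^\theta-\frac\delta\varepsilon\sup_{B(0,3\delta)}P\Big). \tag{12}$$

The supremum is at most $(3\delta)^m$. It remains to take $\delta^{m+1-\theta}$ equal to a small fixed multiple of $\varepsilon$.

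If $\theta=1$, all supergradients of $u$ in $\Omega$ have length at most $2$. Adding $(|p|-2)^+$ to $H$ then changes nothing in the argument. $\square$

*Proof of Theorem IV.2.* Now write $x=(x_1,\hat x)$, and put
$$g=\min\{(1-|\hat x|^2)^+,(x_1^+)^2\},\qquad u=-g^\theta .$$
The function $g$ is Lipschitz on $R^N$. On $\overline\Omega$ it equals $(1-|\hat x|^2)^+$ if $x_1>0$, and $0$ if $x_1\le0$. Let $\beta$ be a bounded Lipschitz field given on $\overline\Omega$ by
$$\beta(x)=\Big((2|x|-3)x_1,\ \big((|\hat x|-1)^++|x|-2\big)\hat x\Big).$$
Then $\beta=n$ on the inner sphere, and $\beta\cdot x=x_1^2+(|\hat x|-1)^+|\hat x|^2>0$ on the outer one. Define

$$H(x,p)=\frac1{2\theta}\big(|p_1|+g\,\hat x\cdot\hat p\big)+g^{1+\theta}+(\beta\cdot p)^+. \tag{13}$$

This Hamiltonian is convex and satisfies (H3). Moreover,

$$|n_1|+g\,\hat x\cdot\hat n\ge0\quad\text{on }\partial\Omega. \tag{14}$$

Indeed, $\hat x\cdot\hat n\ge0$ on the outer sphere, while $g\le x_1^2\le|n_1|$ on the inner one. In particular (H4) holds.

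If $x\in\Omega$ and $u$ does not vanish near $x$, then $x_1>0$ and $|\hat x|\le1$. Every $p\in D^+u(x)$ then has the form $(0,s\hat x)$ with $s\ge0$, so $\beta\cdot p\le0$. If $g(x)=0$, this gives $u+H=0$. If $g(x)>0$, then $s=2\theta g^{\theta-1}$ and
$$u+H=g^\theta(-1+|\hat x|^2+g)=0 .$$
So $u$ is a subsolution. The last computation and (14) give the supersolution inequality on $\overline\Omega\cap\{g>0\}$. Where $g=0$ we have $u+H\ge0$ for all $p$. Thus $u$ is a constrained solution.

Let $b=(1,-g\hat x)/(2\theta)$, so that $H(x,p)\ge-b\cdot p$. Follow $b$ from a point of the inner sphere with $x_1=-\sqrt\delta$ until $x_1=2\sqrt\delta$. This takes time at most $6\sqrt\delta$. The quantity $r=1-|\hat x|^2$ starts at $\delta$ and satisfies $0\le dr/dx_1\le2r$. For small $\delta$ it stays in $[\delta,2\delta]$, and $d\le r$ along the path. We have $u=0$ at the initial point. The final point lies in $\Omega$, and there $u_\varepsilon\le u\le-\delta^\theta$. By (d),

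$$E(\varepsilon)\ge\frac{\delta^\theta}2-\frac{6\sqrt\delta}\varepsilon\sup_{\{d\le2\delta\}}P . \tag{15}$$

Take $\delta^{m+1/2-\theta}$ equal to a small fixed multiple of $\varepsilon$. For $\theta=1$ we may again add $(|p|-2)^+$ to $H$. $\square$

*Remark.* Inequalities (12) and (15) hold for every nonnegative $P\in BUC(R^N)$ vanishing on $\overline\Omega$. Take $\theta=1$, fix $\varepsilon$, and let $\delta$ be small. For (10), no such penalty is exact for any $\varepsilon$. For the convex Hamiltonian (13), no penalty with $P=o(\sqrt d)$ as $d\to0$ is exact. So the square root in the remark after Theorem III.1 is the precise threshold.

## V. OPTIMALITY OF THE SQUARE ROOT ESTIMATE

We now show that Theorem II.1 cannot be improved when $N\ge3$. In particular the exponent in [3, Proposition VII.1] is optimal in these dimensions.

**Theorem V.1.** *Let $\Omega$ be the unit ball of $R^N$, $N\ge3$. Let $m>0$, and let $\varrho$ be a positive function with $\varrho(\varepsilon)=o(\varepsilon^{1/(m+1)})$. There are bounded Lipschitz fields $b_1,\dots,b_5$ and $f\in BUC(R^N)$ such that*
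$$H(x,p)=\max_i(-b_i(x)\cdot p)-f(x)$$
*satisfies (H1), (H2), (H4), and*
$$\limsup_{\varepsilon\to0}E(\varepsilon)/\varrho(\varepsilon)=+\infty .$$

The difficulty is to reconcile this with (H2). An excursion to depth $\delta$ costs about $\delta^{m+1}/\varepsilon$, so at the depths we need it must earn a reward $a$ much larger than $\delta$. Yet by (H2), free access to that depth is worth only $O(\delta)$ from any point of $\overline\Omega$. We therefore make the reward available only after a wait of length about $\log(a/\delta)$, spent just outside $\overline\Omega$. The discount then reduces both reward and penalty to order $\delta$.

*Proof.* **Step 1. The construction.** In $B(e_N,\frac12)$ use the smooth coordinates
$$s=x_1,\qquad z=x_2,\qquad y=(x_3,\dots,x_{N-1}),\qquad t=|x|-1,$$
where $y$ is absent if $N=3$. We write $z=x_2$ on all of $R^N$. Let $\zeta\ge0$ be smooth, supported in this ball, and equal to $1$ on $B(e_N,\frac14)$. Four of the fields are $0$ and
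$$X_+=\zeta(\partial_s+\partial_t-s^+\partial_z),\qquad X_-=\zeta(\partial_s-\partial_t-s^-\partial_z),\qquad Y=-x-\tfrac12e_2 .$$
Here $s^\pm=\max(\pm s,0)$, and $Y$ is modified for $|x|>2$ so as to be bounded and Lipschitz. The field $Y$ gives (H4).

Given numbers $\varepsilon_k>0$, $k\ge1$, define
$$a_k=2^{-k},\qquad(4\delta_k)^{m+1}=\varepsilon_ka_k/24,\qquad h_k=\delta_k/a_k,$$
$$\eta_k=\min\{\delta_k^2,(\varepsilon_k\delta_k/100)^{1/m}\},\qquad\sigma_k=\eta_k\delta_k^2 .$$
Choose $\varepsilon_k\to0$ so fast that $\delta_1$ is below a small constant depending on $N$, and

$$\delta_{k+1}\le\delta_k/10,\qquad\delta_k\ge k\varrho(\varepsilon_k). \tag{16}$$

In particular $h_k\le1$. Define $\alpha_k\in C^1(R)$ and $v_k$ by
$$\alpha_k(0)=0,\quad\alpha_k'(r)=\min\Big\{\frac{r^+}{h_k},1,(3-r)^+\Big\},\quad v_k(r)=\min\Big\{\frac{(r+h_k)^+}{1+(r+h_k)^+},(2-r)^+\Big\}.$$
Then $0\le\alpha_k\le3$, and $\alpha_k(r)\ge r-h_k/2$ for $r\le2$. Since $\alpha/(1+\alpha)\le1-e^{-\alpha}$ for $\alpha\ge0$, it follows that

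$$v_k\le1-e^{-\alpha_k}+\tfrac32h_k . \tag{17}$$

Let $\chi:R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. With
$$q=\delta_k^{-1}(s-t+4\delta_k,\ z-4\delta_k,\ y,\ t),$$
put $\chi_k=\prod_i\chi(q_i)$, $\tilde\chi_k=\prod_i\chi(2q_i)$ and $Q_k=\{\max_i|q_i|\le1\}$. On $Q_k$ we have $s\le-2\delta_k$ and $3\delta_k\le z\le5\delta_k$. Hence the $Q_k$ are disjoint. Define
$$\psi_k=\sigma_k\,\alpha_k(t/\eta_k)\,\chi_k,\qquad Z_k=\tilde\chi_k\,v_k(t/\eta_k)\,\big(\eta_k(\partial_s+\partial_t)+\sigma_k\alpha_k'(t/\eta_k)\,\partial_z\big),$$
extended by zero outside $Q_k$.

We have $|\nabla\psi_k|\le C\delta_k^2$. So $\psi=\sum\psi_k$ is $C^1$, and it vanishes on $\overline\Omega$. The $Z_k$ are uniformly Lipschitz, because $v_k$ is $1$-Lipschitz, $\eta_k\le\delta_k$ and $\sigma_k\le\eta_kh_k$. Their sum $Z$ is the fifth field. On the support of $Z_k$ we have $\chi_k=1$ and $\nabla\chi_k=0$, so

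$$Z_k\cdot\nabla(z-\psi_k)=0. \tag{18}$$

Finally, the intervals $I_k=[2\delta_k,6\delta_k]$ are disjoint, and we set
$$\varphi(z)=\int_0^z\sum_k\frac{a_k}{\sigma_k}e^{-|r-4\delta_k|/\sigma_k}\,1_{I_k}(r)\,dr,\qquad f=-\varphi(z-\psi).$$
The function $\varphi$ is nondecreasing, bounded and uniformly continuous. Thus $f\in BUC(R^N)$ and (H1) holds.

**Step 2. The solutions $u^\delta$.** For $0\le\delta\le1$, let $u^\delta$ be the value function in the ball of radius $1+\delta$, and put $u=u^0$. By (c) these are constrained solutions, and by (b) $u$ is the largest subsolution.

To obtain a common modulus, add a state variable $r$ and consider the ball $|x|^2+r^2<4$ in $R^{N+1}$. Give $Y$ the additional component $-r(r^2-3)^+$, truncated for $|r|>2$, and give the other fields the additional component $0$. On the boundary sphere, the scalar product of the new $Y$ with $(x,r)$ is
$$-|x|^2-\tfrac12x_2-r^2(1-|x|^2)^+\le-\tfrac12 .$$
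By (c), the value function of this problem is uniformly continuous on the closed ball. If $0\le r\le\sqrt3$, then $r$ is constant along trajectories, and the value at $(x,r)$ is $u^\delta(x)$ with $1+\delta=\sqrt{4-r^2}$. So the $u^\delta$ have a common modulus and converge to $u$ on $\overline\Omega$.

**Step 3. The estimate in (H2).** Fix a small $\delta>0$ and put
$$F=z-\sum_{\delta_k\ge2\delta}\psi_k,\qquad w=-\varphi(F)-3\delta .$$
Call the indices in this sum *retained*. Note that $w\le f$, and that $\nabla F\ne0$ since $\delta_1$ is small. We claim that $w$ is a subsolution in $\Omega^\delta$.

Let $x\in\Omega^\delta$ and $p\in D^+w(x)$. We must show that $w-b\cdot p\le f$ at $x$ for each of the five fields $b$. By (9), this holds whenever $b\cdot\nabla F(x)\le0$. That covers the zero field.

*The fields $X_\pm$.* Outside the retained boxes, $X_\pm\cdot\nabla F=-\zeta s^\pm\le0$. In a retained box $Q_k$,
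$$X_-\cdot\nabla F\le-2\delta_k+C\delta_k^2\le0 .$$
There also $X_+=\partial_s+\partial_t$ and $t<\delta\le\delta_k/2$. The function $\chi_k$ is constant along $X_+$ for $|t|\le\delta_k/2$, while $\alpha_k$ is nondecreasing and vanishes on $(-\infty,0]$. Hence $X_+\cdot\nabla F=-X_+\cdot\nabla\psi_k\le0$.

*The field $Y$.* If $|z|\le\frac14$, then $Y\cdot\nabla F\le-\frac14+C\delta_1^2\le0$. If $|z|>\frac14$, then $w$ is locally constant and $p=0$.

*The field $Z$.* By (18), we need only consider a point $x$ in the support of a field $Z_k$ with $\delta_k<2\delta$. Near $x$ we have $F=z$, so $p=-\varphi'(z)e_2$. Moreover $\sigma_k\varphi'(z)\le a_k$, and $\varphi'(z-r)\ge e^{-r/\sigma_k}\varphi'(z)$ for $0\le r\le3\sigma_k$. Writing $\alpha=\alpha_k(t/\eta_k)$ and using (17), we get
$$-Z\cdot p\le\sigma_k\big(1-e^{-\alpha}+\tfrac32h_k\big)\varphi'(z)\le\varphi(z)-\varphi(z-\sigma_k\alpha)+\tfrac32\delta_k\le f(x)-w(x).$$

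This proves the claim, and (b) gives $w\le u^\delta$. The zero field gives $u^\delta\le f$. Since $\psi=0$ on $\overline\Omega$, we conclude that
$$f-3\delta\le u^\delta\le f\quad\text{on }\overline\Omega .$$
Thus $u=f$ on $\overline\Omega$, and (H2) holds.

**Step 4. A profitable excursion.** Fix $k$ and drop the index. Start at the point $x^0\in\partial\Omega$ with coordinates $(s,z,y,t)=(-4\delta,4\delta,0,0)$. There $u(x^0)=-\varphi(4\delta)$.

First follow $Z$ until $t=\eta$. Along this arc $s-t=-4\delta$, $z=4\delta+\sigma\alpha(t/\eta)$ and $\tilde\chi=1$. The variable $r=t/\eta$ solves $\dot r=(r+h)/(1+r+h)$, so the arc takes time
$$T=1+\log\frac{1+h}h,\qquad e^{-T}\ge\frac h{2e}.$$
Throughout this arc $f=u(x^0)$ by (18), and $P/\varepsilon\le\eta^m/\varepsilon\le\delta/100$. At its end $z=4\delta+\sigma\alpha(1)$, with $\frac12\le\alpha(1)\le1$.

Next follow $X_+$ until $s=0$, where $t=4\delta$, and then $X_-$ until $t=0$. This takes time at most $8\delta$, and $z$ does not change. On these two arcs $P\le(4\delta)^m$. Also $z-\psi\ge2\delta$, so $f\le u(x^0)+a$.

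Finally, remain at rest on $\partial\Omega$. There $P=\psi=0$ and
$$f\le u(x^0)-a(1-e^{-1/2})\le u(x^0)-a/3 .$$

Apply (d) to $u_\varepsilon$ on each piece. Since $8\delta(4\delta)^m/\varepsilon=a/12$, $ah=\delta$ and $\delta$ is small,
$$u_\varepsilon(x^0)-u(x^0)\le\frac\delta{100}+e^{-T}a\Big(8\delta+\frac1{12}-\frac{e^{-8\delta}}3\Big)\le\frac\delta{100}-\frac{ah}{12e}\le-\frac\delta{50}.$$
By (16), $E(\varepsilon_k)\ge k\varrho(\varepsilon_k)/50$ for every $k$. $\square$

*Remark.* The construction uses the three coordinates $s,z,t$. We do not decide here whether Theorem II.1 is optimal for $N\le2$.

## REFERENCES

1. M. Bardi and I. Capuzzo-Dolcetta, *Optimal control and viscosity solutions of Hamilton-Jacobi-Bellman equations*, Birkhäuser, Boston, 1997.
2. P. Cannarsa, R. Capuani and P. Cardaliaguet, *$C^{1,1}$-smoothness of constrained solutions in the calculus of variations with application to mean field games*, arXiv:1806.08966.
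3. I. Capuzzo-Dolcetta and P.-L. Lions, *Hamilton-Jacobi equations with state constraints*, Trans. Amer. Math. Soc. **318** (1990), 643–683.
4. M. G. Crandall and P.-L. Lions, *Viscosity solutions of Hamilton-Jacobi equations*, Trans. Amer. Math. Soc. **277** (1983), 1–42.
5. M. G. Crandall and P.-L. Lions, *On existence and uniqueness of solutions of Hamilton-Jacobi equations*, Nonlinear Anal. **10** (1986), 353–370.
6. M. V. Dolgopolik, *Exact penalty functions for optimal control problems II: exact penalisation of terminal and pointwise state constraints*, arXiv:1909.09886.
7. M. Hintermüller, A. Schiela and W. Wollner, *The length of the primal-dual path in Moreau-Yosida-based path-following methods for state constrained optimal control*, SIAM J. Optim. **24** (2014), 108–126.
8. H. Ishii, *Perron's method for Hamilton-Jacobi equations*, Duke Math. J. **55** (1987), 369–384.
9. Y. Kim, J. Jang and Y. Kim, *Penalty-uniform localization for state-constrained policy iteration*, arXiv:2609.16829.
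10. Y. Kim, H. V. Tran and S. N. T. Tu, *State-constraint static Hamilton-Jacobi equations in nested domains*, arXiv:1906.11222.
11. H. M. Soner, *Optimal control with state-space constraint. I*, SIAM J. Control Optim. **24** (1986), 552–561.
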